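# The Switching Cost of Correlated Equilibrium and the Value of Network Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regret-based algorithms for radio access technology (RAT) selection drive the empirical distribution of play to the set of correlated equilibria (CE), but they make users switch often. Network feedback has been proposed as a remedy. This paper determines how much switching is unavoidable in general finite games, and how much of it feedback can remove. Consider $N$ users with a bounded number of actions and payoffs in $[0,1]$. We give a distributed algorithm that uses a common clock and exact feedback on the payoffs of unplayed actions. It reaches an $\varepsilon$-CE with $O(\varepsilon^{-2})$ expected switchings for each user, independently of $N$ and of the permitted failure probability. For $\varepsilon\le10^{-3}$ and $N\ge\varepsilon^{-4}$ we prove that: 1) this order is optimal, even for a central planner who knows the game; and 2) procedures that observe only realised payoffs and never stop at a wrong answer have optimal cost $\Theta(\varepsilon^{-2}\log N)$. An exact CE of a game with rational payoffs costs $\Theta(N)$ switchings per user in the worst case. The lower bounds use two-action games with general payoffs, rather than raw throughputs.**

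***Index Terms*— RAT selection, correlated equilibrium, switching cost, network feedback, regret minimisation, lower bounds.**

## I. Introduction

A mobile user in a heterogeneous wireless network can connect to several base stations (BSs), and what it obtains from each depends on the choices of the other users. Regret-based learning suits this situation because it needs no special structure. In every finite game, it drives the empirical distribution of play to the set of CE [2], [3]. However, every change of action is a handover.

Nguyen, Nguyen and White [1] identified the number of per-user switchings as a main obstacle to using such algorithms. They observed up to 400 switchings per user when the payoff-based procedure of [3] was run with two users and two BSs. They proposed that the network should help each user to evaluate the BSs it is not using, and their simulations showed a large improvement. Their theorems concern general bounded payoffs, but give no bound on switching.

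This leaves two basic questions. How many times must a user switch before the play is an approximate CE? How much of that cost is due to missing information, and so can be removed by feedback?

Known results count rounds, or distinct action profiles. An $\varepsilon$-CE can be reached in $O(\varepsilon^{-2}\log N)$ rounds [5]–[8], and $\Omega(\log N)$ rounds are necessary [9]. The upper bound carries over to switchings, but the lower bound does not: $N$ users who each switch once can visit $N+1$ profiles.

The contributions of this paper are the following. Payoffs lie in $[0,1]$ and each user has at most $m$ actions. Items 2 and 3 assume $\varepsilon\le10^{-3}$ and $N\ge\varepsilon^{-4}$.

1) *A Switching Cost Independent of the Network Size:* With a common clock and exact feedback on unplayed actions, a distributed algorithm brings the regrets of all users below $\varepsilon$ simultaneously, with probability as close to one as desired. Each user switches $O(\varepsilon^{-2}\log m)$ times in expectation. A user keeps its regret guarantee however the others behave.

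2) *A Matching Bound for Every Form of Assistance:* In some two-action game, every sequence of profiles that forms an $\varepsilon$-CE makes some user switch $\Omega(\varepsilon^{-2})$ times. No feedback, signalling or central control avoids this cost.

3) *The Value of Feedback:* Procedures that see only realised payoffs and never stop at a wrong answer have optimal cost $\Theta(\varepsilon^{-2}\log N)$ for fixed $m$. For such zero-error procedures, feedback therefore saves a factor of order exactly $\log N$. Without feedback, the cost is unbounded in $N$ even if failure with probability $1/2$ is allowed.

4) *Exact Equilibria:* For fixed $m$ and rational payoffs, the worst-case cost of an exact CE is $\Theta(N)$ per user and $\Theta(N^2)$ in total.

Section II reviews related work and Section III gives the model. Section IV presents the algorithm, Section V compares it with the best possible, and Section VI concludes. Proofs are in the appendices.

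## II. Related Work

### A. Reaching Correlated Equilibria

The procedures of Hart and Mas-Colell [2], [3] underlie [1]. Versions based on exponential weights need $O(\varepsilon^{-2}\log(Nm))$ rounds [5], and related bounds hold for payoff queries [6], [7] and for support size [8]. To our knowledge, this was also the best bound on per-user switchings for general games with many players.

The closest earlier result is due to Arieli and Babichenko [9]. They show that a uniform distribution on $o(\log N)$ profiles cannot always be an approximate CE. They also note that a constant number of profiles suffices if a small fraction of the players may remain unsatisfied. Theorem 1 below satisfies every player at constant expected cost to each. The parity game of Appendix C is in the spirit of their lower bound.

Soleymani *et al.* [10] determine the support size needed in two-player games with many actions. Their hard games need growing action sets, whereas ours have two actions. Exact CE with small support were obtained by Germano and Lugosi [11], whose argument gives the upper bound in Theorem 4.

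### B. Learning With Few Switchings

Lazy algorithms achieve average external regret $\varepsilon$ with $O(1/\varepsilon)$ switchings, for fixed $m$, when the payoffs are fixed in advance [12], [13]. Such guarantees fail against opponents that react to the learner's actions [14]. Optimistic dynamics reach an $\varepsilon$-CE in about $1/\varepsilon$ rounds in a fixed game [15], but that equilibrium is an average of products of mixed strategies. Theorem 2 shows that neither rate can hold, uniformly over games, for the switchings needed to make the *realised* play an $\varepsilon$-CE.

Three standard ideas are used below. The update of the mixed strategy is the usual exponential rule for conditional regret [5]. Adding up the incentive constraints of different players goes back to Hart and Schmeidler [16]. The test functions of Appendix B are a variant of random sinusoidal features [17].

## III. Game Model

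### A. RAT Selection Model

There are $N$ players (users). Player $A$ has a set $\mathcal S_A$ of at most $m$ actions (BSs), where $m\ge2$, and a payoff $U_A:\mathcal S\to[0,1]$ on $\mathcal S=\prod_A\mathcal S_A$. We write a profile as $s=(s_A,s_{-A})$.

In the throughput models of [1], [4], a user with physical rate $R_A^k$ on BS $k$ obtains

$$\frac{R_A^k}{n^k}\qquad\text{or}\qquad\Big(\sum_{D:\,s_D=k}\frac1{R_D^k}\Big)^{-1},\tag{1}$$

according to whether $k$ is proportional-fair or throughput-fair. Here $n^k$ is the number of users on $k$. Users and operators may have other objectives, so we allow general payoffs, as the convergence theorems of [1] do.

Put $\Delta_A^{jk}(s)=U_A(k,s_{-A})-U_A(j,s_{-A})$. This quantity does not depend on $s_A$.

*Definition 1:* A distribution $\psi$ on $\mathcal S$ is an $\varepsilon$-CE if

$$\sum_{s:\,s_A=j}\psi(s)\,\Delta_A^{jk}(s)\le\varepsilon\quad\text{for all }A\text{ and all }j,k\in\mathcal S_A.\tag{2}$$

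An exact CE is a $0$-CE.

A *play* is a sequence of profiles $s_1,\dots,s_T$, one for each time slot. Its empirical distribution is $\bar z_T$. The cumulative regret and the number of switchings of $A$ are

$$C_{A,t}(j,k)=\sum_{\tau\le t:\,s_{\tau,A}=j}\Delta_A^{jk}(s_\tau),\qquad W_A=\#\{t<T:s_{t+1,A}\ne s_{t,A}\}.$$

Thus $\bar z_T$ is an $\varepsilon$-CE exactly when every $C_{A,T}(j,k)$ is at most $\varepsilon T$.

### B. Information and Switching Cost

A *procedure* generates a play, possibly at random, and stops almost surely. It knows $\varepsilon$ and the action sets. We distinguish three levels of further information.

- *Payoffs only:* after slot $t$ it sees $U_A(s_t)$ for every $A$.
- *Network feedback:* it sees $U_A(k,s_{t,-A})$ for every $A$ and $k$.
- *Full knowledge:* it knows the game in advance.

Procedures may be centralised, which only strengthens the lower bounds.

*Definition 2:* A procedure is *certified* if, in every game, its final empirical distribution is an $\varepsilon$-CE with probability one. Its *cost* is the supremum over games of $\max_A\mathbf E\,W_A$.

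## IV. Learning With Committed Holding Times

### A. Using Feedback to Measure the Sampling Error

User $A$ holds each action for a block of consecutive slots. At the end of the block it receives

$$Y(k)=\sum_{t\in\text{block}}U_A(k,s_{t,-A}),\qquad k\in\mathcal S_A.\tag{3}$$

Under (1), BS $k$ can compute $Y(k)$ from its own load and $R_A^k$. The scheme of [1] estimates these counterfactual throughputs from earlier reports. Here they are assumed exact.

If the action is drawn from a mixed strategy $p$, the regret in one slot splits as

$$\mathbb 1_{\{s_A=j\}}\Delta_A^{jk}=p(j)\Delta_A^{jk}+\big(\mathbb 1_{\{s_A=j\}}-p(j)\big)\Delta_A^{jk}.\tag{4}$$

The first term can be controlled deterministically. The second is a sampling error, and a union bound over the users' sampling errors is the source of the usual factor $\log N$. Feedback lets each user *observe* its own error, so only unlucky users need to sample more often.

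The difficulty is that a user who moves quickly could react to the action being held by a slow user, and so bias the slow user's error. Two rules prevent this. Mixed strategies change only at common epoch boundaries, and each holding time is fixed before the action is drawn.

### B. The Algorithm

Let $0<\varepsilon\le1$ and let $L\ge0$ be an integer. Set

$$K=\lceil256\,\varepsilon^{-2}\ln(4m)\rceil,\qquad H=8^L,\qquad T=KH.$$

The $T$ slots form $K$ epochs of length $H$, common to all users. The matrices $B$ and $Z$ below are indexed by pairs $j\ne k$.

**Algorithm 1** Committed Holding Times (run by user $A$)

1. *Initialisation:* Set $B=Z=0$ and the level $\lambda=0$.
2. *Strategy Update:* At the start of each epoch, set $w(j,k)=e^{\varepsilon B(j,k)/8}$. Let $p$ be the probability vector satisfying
$$p(j)\sum_{k\ne j}w(j,k)=\sum_{k\ne j}p(k)w(k,j)\quad\text{for all }j.\tag{5}$$
Repeat steps 3–6 until the epoch ends.
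3. *Action Selection:* Draw $i$ from $p$ with fresh private randomness, and hold it for $H8^{-\lambda}$ slots.
4. *Feedback Exchange:* Obtain the report (3).
5. *Regret Update:* For all $j\ne k$, add $p(j)(Y(k)-Y(j))/H$ to $B(j,k)$, and add $(\mathbb 1_{\{i=j\}}-p(j))(Y(k)-Y(j))$ to $Z(j,k)$.
6. *Level Update:* If $\lambda<L$ and $\max Z>2^{-\lambda}\varepsilon T/8$, increase $\lambda$ by one and reset $Z=0$.

Equation (5) defines the stationary distribution of a Markov chain with positive rates. Each block length divides all earlier ones, so no block crosses an epoch boundary.

### C. Convergence Properties

*Theorem 1:* Let player $A$ run Algorithm 1.

(a) Whatever history-dependent strategies the other players use, with probability at least $1-m^2e^{-\varepsilon^2T/32}$ we have $C_{A,t}(j,k)\le\varepsilon T$ for all $j,k$ and all $t\le T$.

(b) Suppose that every other player either runs Algorithm 1 with the same parameters or follows an action sequence fixed in advance. Then, for all $N$ and $L$,

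$$\mathbf E\,W_A\le2K,\qquad \Pr[W_A>8^\lambda K]\le16^{-2^\lambda}\quad(\lambda=0,1,\dots).$$

The same bounds hold for the number of reports that $A$ receives.

*Proof:* See Appendix A. ∎

If all users run the algorithm, take the least $L$ with $T\ge32\varepsilon^{-2}\ln(Nm^2/\delta)$. Then $\bar z_T$ is an $\varepsilon$-CE with probability at least $1-\delta$, and $T=O(\varepsilon^{-2}\log(Nm/\delta))$. The usual convergence time is retained, while the expected switching and signalling of a user depend on neither $N$ nor $\delta$.

*Corollary 1:* There is a certified procedure with network feedback of cost $O(\varepsilon^{-2}\log m)$. There is a certified procedure with payoffs only of cost $O(m\,\varepsilon^{-2}\log(Nm))$.

*Corollary 2:* Fix $m$, and let $g\ge1$ be any nondecreasing unbounded function. Algorithm 1 can be run in phases so that the positive part of a user's average regret tends to zero almost surely, whatever the others do. If all users do this, then $\bar z_t$ converges almost surely to the set of CE, and each user makes $O(g(t)\log t)$ expected switchings by time $t$, uniformly in $N$. No rule achieves this convergence in all games with $O(\log t)$ expected switchings.

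*Proof:* See Appendix A. ∎

## V. Evaluation Against the Best Possible

### A. Comparison With a Fully Informed Planner

*Theorem 2:* Let $0<\varepsilon\le10^{-3}$ and $N\ge\varepsilon^{-4}$. There is an $N$-player two-action game, with a distinguished set of core players, that has the following property. In every play whose empirical distribution is an $\varepsilon$-CE, the core players switch more than $10^{-6}\varepsilon^{-2}$ times on average.

*Proof:* See Appendix B. ∎

A two-action player has only two incentive constraints, so it is not evident how it can be forced to switch often. The proof adds *monitors*, who bet on statistics of the core players' actions. If many statistics are biased, the monitors must profit. The payoffs are arranged so that this profit appears as regret of the core players. Hence the statistics must be nearly unbiased, which is impossible if the core moves slowly.

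### B. Comparison With Payoff-Based Procedures

*Theorem 3:* Let $0<\varepsilon\le10^{-3}$.

(a) For $N\ge\varepsilon^{-4}$ there is an $N$-player two-action game on which every certified procedure with payoffs only satisfies, almost surely,

$$\frac1N\sum_AW_A\ge10^{-6}\varepsilon^{-2}\ln N.$$

(b) Consider procedures with payoffs only that reach an $\varepsilon$-CE with probability at least $1/2$ in every $N$-player two-action game. For fixed $\varepsilon$, the infimum of their costs tends to infinity with $N$.

*Proof:* See Appendix C. ∎

### C. Exact Equilibria

*Theorem 4:* Every game with rational payoffs has a play whose empirical distribution is an exact CE and in which $W_A\le Nm(m-1)$ for all $A$. For every $N\ge4$, there is a two-action game with rational payoffs in which every play forming an exact CE has $\sum_AW_A\ge N^2/64$.

*Proof:* See Appendix D. ∎

**TABLE I.** Optimal cost of certified procedures for fixed $m$. The first three rows assume $\varepsilon\le10^{-3}$ and $N\ge\varepsilon^{-4}$.

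| Target | Information | Switchings per user |
|---|---|---|
| $\varepsilon$-CE | Payoffs only | $\Theta(\varepsilon^{-2}\log N)$ |
| $\varepsilon$-CE | Network feedback | $\Theta(\varepsilon^{-2})$ |
| $\varepsilon$-CE | Full knowledge | $\Theta(\varepsilon^{-2})$ |
| Exact CE, rational payoffs | Full knowledge | $\Theta(N)$ |

*Remark 1:* The upper bounds apply to the throughput games (1), after scaling. The lower bounds limit any guarantee that covers general payoffs, and are not claimed for (1) itself. For example, networks with a single class of BS have pure Nash equilibria [4], where an informed planner needs no switching.

*Remark 2:* Theorem 1 bounds the expectation and the tail for each user. We do not prove a bound independent of $N$ on the realised maximum $\max_AW_A$, which is at most $T$.

## VI. Conclusion

For general games with many users and boundedly many actions, we have determined the order of the expected switching cost of correlated equilibrium. A cost of order $\varepsilon^{-2}$ belongs to the equilibrium concept itself. Certified payoff-based learning pays a further factor $\log N$. Exact feedback on unplayed actions removes this factor, and lets distributed users match a fully informed planner up to a constant. It remains open whether the realised maximum over users can be made independent of $N$, and whether mixed networks with the payoffs (1) admit a smaller cost.

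## Appendix A: Proof of Theorem 1 and Its Corollaries

*Part (a).* We bound the two terms of (4) separately.

Let $\bar U(k)$ be the average of $U_A(k,s_{t,-A})$ over an epoch. During that epoch, $B(j,k)$ increases by $r(j,k)=p(j)(\bar U(k)-\bar U(j))\in[-1,1]$. Collecting the coefficient of each $\bar U(j)$ and using (5) gives $\sum_{j\ne k}w(j,k)r(j,k)=0$.

Put $\eta=\varepsilon/8$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the sum of the weights grows by a factor of at most $1+\eta^2$ per epoch. It starts below $m^2$. Hence, at the end of every epoch,

$$B(j,k)\le\frac{2\ln m}{\eta}+\eta K\le\frac{\varepsilon K}{4}.$$

Allowing for an unfinished epoch, the first term of (4) contributes at most $\varepsilon T/4+H$ up to any time $t\le T$.

At a level $\lambda<L$, every block starts with $Z(j,k)\le2^{-\lambda}\varepsilon T/8$ and adds at most $H8^{-\lambda}$. So the levels below $L$ together contribute at most $\varepsilon T/4+8H/7$ to the second term of (4).

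At level $L$, the action is drawn afresh in every slot. Given the past, it is independent of the other players' simultaneous actions. The sampling errors at this level are therefore martingale differences bounded by 1. By the maximal Azuma inequality, their partial sums exceed $\varepsilon T/4$ with probability at most $e^{-\varepsilon^2T/32}$ for each pair $(j,k)$.

Outside these events,

$$C_{A,t}(j,k)\le\tfrac34\varepsilon T+\tfrac{15}{7}H\le\varepsilon T,$$

because $K\ge9/\varepsilon$. This proves (a).

*Part (b).* Let $\mathcal F_r$ be the history of the first $r$ slots. The next lemma shows that adaptive holding times create no bias.

*Lemma 1:* Under the hypothesis of (b), suppose that $A$ starts a block in slot $r+1$ and that slot $t$ belongs to this block. Given $\mathcal F_r$, the action $s_{t,A}$ has law $p$ and is independent of $s_{t,-A}$.

*Proof:* For each player $D$ and each $r\le u\le t$, define a distribution $q_D^u$ on $\mathcal S_D$ as follows. If $D$ follows a fixed sequence, $q_D^u$ is the point mass at its action for slot $t$. If $D$ runs the algorithm and slots $u$ and $t$ lie in the same block of $D$, it is the point mass at $s_{u,D}$. Otherwise it is the mixed strategy $p_D$ of the epoch containing $t$. Since slots $r+1$ and $t$ lie in the same epoch, $p_D$ is determined by $\mathcal F_r$.

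For $u<t$, the history $\mathcal F_u$ determines which players start, in slot $u+1$, a block that contains $t$. For these players, $q_D^u=p_D$ and $q_D^{u+1}$ is the point mass at an independent draw from $p_D$. For all other players, $q_D^{u+1}=q_D^u$.

Hence $\prod_Dq_D^u(x_D)$ is a martingale in $u$ for every profile $x$. Its value at $u=t$ is $\mathbb 1_{\{s_t=x\}}$. Therefore

$$\Pr[s_t=x\mid\mathcal F_r]=\prod_Dq_D^r(x_D),$$

and $q_A^r=p$. ∎

Since $\Delta_A^{jk}$ depends only on $s_{-A}$, Lemma 1 shows that the increment of $Z(j,k)$ over a block has mean zero, given the history before the block. That history also determines the level of the block.

At level $\lambda$ there are at most $K8^\lambda$ blocks, and each increment is at most $T/(K8^\lambda)$ in absolute value. By the maximal Azuma inequality, the probability that $A$ ever leaves level $\lambda$ is at most

$$m^2\exp\!\Big(-\frac{\varepsilon^2K\,2^\lambda}{128}\Big)\le m^2(16m^2)^{-2^\lambda}\le16^{-2^\lambda}.$$

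If the final level is $\Lambda$, there are at most $8^\Lambda K$ blocks. Each block causes one report and at most one switching. This gives the tail bound, and the expected number of blocks is at most

$$K\Big(1+\sum_{\lambda\ge0}8^{\lambda+1}16^{-2^\lambda}\Big)\le2K.\qquad∎$$

*Proof of Corollary 1.* Make independent attempts. Each runs Algorithm 1 with accuracy $\varepsilon/2$, failure probability at most $1/2$, and $T=O(\varepsilon^{-2}\log(Nm))$ steps. Hold each step for $J$ slots, where $J$ is so large that all earlier attempts occupy at most an $\varepsilon/2$ fraction of the total time.

Stop after the first attempt whose own average regrets are all at most $\varepsilon/2$. Feedback makes this event observable, and the whole play is then an $\varepsilon$-CE. The $i$th attempt takes place with probability at most $2^{1-i}$. Theorem 1(b) now gives the first claim.

With payoffs only, follow each step by probes. The players take turns to try each of their other actions for one slot, while everyone else keeps the action of that step. This supplies the feedback at a cost of at most $m+1$ switchings per player per step. Choose $J$ so that probes and earlier attempts together occupy at most an $\varepsilon/2$ fraction of the time. The cost is at most $2(m+1)T$. ∎

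*Proof of Corollary 2.* In phase $i$ use accuracy $\varepsilon_i=\max\{1/i,\ g(8^{i-1})^{-1/2}\}$, with corresponding number of epochs $K_i$. Start from an index beyond which $K_i\le8^i$, and choose $L_i$ so that $8^i\le T_i<8^{i+1}$.

The failure probabilities in Theorem 1(a) are summable, so almost surely only finitely many phases fail. A time $t$ in any phase $i$ after the first satisfies $t\ge8^{i-1}$. The cumulative regret is then at most $O(1)+\sum_{l\le i}\varepsilon_l8^{l+1}=o(t)$. If all users follow the rule, every limit point of $\bar z_t$ is therefore a CE. The expected number of switchings is at most $2iK_i=O(g(t)\log t)$.

For the last claim, take matching pennies, whose only CE is uniform. Convergence forces each action frequency to tend to $1/2$. A player must then switch infinitely often, at times satisfying $t_{l+1}/t_l\to1$. Its number of switchings divided by $\log t$ tends to infinity, and by Fatou's lemma so does the expectation of this ratio. ∎

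## Appendix B: Proof of Theorem 2

Put $S=10^{-6}\varepsilon^{-2}\ge1$, $n=\lceil40S\rceil+1$ and $P=\binom n2$. There will be $n$ core players, with joint action $x\in\{\pm1\}^n$.

For independent uniform signs $\omega=(\omega_{ij})_{i<j}$, define

$$G_\omega(x)=P^{-1/2}\sum_{i<j}\omega_{ij}x_ix_j,\qquad h_\omega(x)=\sin G_\omega(x)-2^{-n}\sum_y\sin G_\omega(y).$$

Then $|h_\omega|\le2$. For a distribution $\nu$ on $\{\pm1\}^n$, let

$$D(\nu)=\mathbf E_\omega\big|\mathbf E_\nu h_\omega\big|,\qquad \varphi_i(\nu)=\max_{|f|\le1}\mathbf E_\nu[x_if(x_{-i})],\qquad\varphi(\nu)=\frac1n\sum_i\varphi_i(\nu).$$

Here $D$ is the average bias of the test functions, and $\varphi_i$ measures how well $x_i$ can be predicted from the other coordinates.

We use two kernels. The first is

$$\kappa(x,y)=\mathbf E_\omega[G_\omega(x)G_\omega(y)]=\frac{\langle x,y\rangle^2-n}{n(n-1)}\ge\frac{\langle x,y\rangle^2}{n^2}-\frac1{n-1}.\tag{6}$$

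Let $d$ be the number of pairs $i<j$ with $x_ix_j\ne y_iy_j$, so that $P\kappa=P-2d$. Put $c=\cos(2/\sqrt P)\in(0,1)$. The identity $2\sin a\sin b=\cos(a-b)-\cos(a+b)$ gives the second kernel,

$$\Gamma(x,y)=\mathbf E_\omega[\sin G_\omega(x)\sin G_\omega(y)]=\tfrac12\big(c^{d}-c^{P-d}\big).$$

If $\kappa<0$ then $\Gamma\le0$. If $\kappa\ge0$ then $\Gamma\le\frac12(1-c^{P\kappa})\le\frac12P\kappa(1-c)\le\kappa$. By (6), in both cases

$$\Gamma\le\kappa+\frac1{n-1}.\tag{7}$$

For $I\subseteq\{1,\dots,n\}$ write $\chi_I(x)=\prod_{i\in I}x_i$. The kernel $\Gamma$ depends only on $\langle x,y\rangle$. Hence

$$\Gamma(x,y)=\sum_I\gamma_I\chi_I(x)\chi_I(y),$$

where $\gamma_I$ depends only on $|I|$. Each $\gamma_I$ is the mean square of a Fourier coefficient of $\sin G_\omega$, so $\gamma_I\ge0$. Also $\sum_I\gamma_I=\Gamma(x,x)\le1$. Since $G_\omega(-x)=G_\omega(x)$, we have $\gamma_I=0$ when $|I|=1$. The centring in $h_\omega$ removes the term $I=\emptyset$. Therefore

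$$\mathbf E_\omega(\mathbf E_\nu h_\omega)^2=\sum_{|I|\ge2}\gamma_I(\mathbf E_\nu\chi_I)^2\le\mathbf E_{\nu\otimes\nu}\Gamma.\tag{8}$$

*Lemma 2:* For every $\nu$, we have $D(\nu)\le\varphi(\nu)$.

*Proof:* By definition, $|\mathbf E_\nu\chi_I|\le\varphi_i$ for each $i\in I$. So $(\mathbf E_\nu\chi_I)^2$ is at most the average of $\varphi_i\varphi_j$ over distinct $i,j\in I$. Insert this into (8). Since $\gamma_I$ depends only on $|I|$, all pairs receive the same weight, and

$$D(\nu)^2\le\mathbf E_\omega(\mathbf E_\nu h_\omega)^2\le\frac1{n(n-1)}\sum_{i\ne j}\varphi_i\varphi_j\le\varphi(\nu)^2.$$

The last step uses $\sum_i\varphi_i^2\ge n\varphi^2$. ∎

*Lemma 3:* Let $\mu$ be the empirical distribution of a sequence in $\{\pm1\}^n$ with at most $nS$ coordinate changes in total. Then $D(\mu)>9\varepsilon$.

*Proof:* Let $u_t$ be the number of coordinate changes up to slot $t$, and group the slots by the value of $\lfloor4u_t/n\rfloor$. There are at most $5S$ groups, so two independent uniform slots fall in the same group with probability at least $1/(5S)$. In that case their profiles differ in fewer than $n/4$ coordinates, and $\langle x,y\rangle\ge n/2$. By (6),

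$$\sigma^2:=\mathbf E_{\mu\otimes\mu}\,\kappa\ge\frac1{20S}-\frac1{n-1}\ge\frac1{40S}\ge\frac1{n-1}.\tag{9}$$

Consider $F=\mathbf E_\mu h_\omega$ and $X=\mathbf E_\mu G_\omega$ as functions of $\omega$. By (7)–(9), $\|F\|_2^2\le2\sigma^2$. The variable $X$ is a linear combination of independent signs with variance $\sigma^2$, so $\|X\|_4^4\le3\sigma^4$.

Independence of the signs gives

$$\mathbf E_\omega[\omega_{ij}\sin G_\omega(y)]=y_iy_j\sin(P^{-1/2})\cos^{P-1}(P^{-1/2}).$$

Hence $\mathbf E_\omega[G_\omega(x)\sin G_\omega(y)]=\beta\,\kappa(x,y)$, where

$$\beta=\sqrt P\,\sin(P^{-1/2})\cos^{P-1}(P^{-1/2})\ge\tfrac56\cdot\tfrac12>\tfrac25.$$

The average of $\kappa(x,y)$ over uniform $y$ is zero, so the centring contributes nothing and $\mathbf E[XF]=\beta\sigma^2$. Two applications of Hölder's inequality give

$$\beta\sigma^2\le\|X\|_4\|F\|_{4/3}\le3^{1/4}\sigma\,\|F\|_1^{1/2}\|F\|_2^{1/2}.$$

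Consequently

$$D(\mu)=\|F\|_1\ge\frac{\beta^2\sigma}{\sqrt6}\ge\frac{\sigma}{16}\ge\frac{1000\,\varepsilon}{16\sqrt{40}}>9\varepsilon.\qquad∎$$

*Choosing the monitors.* Let $Q=\lceil128(n+1)\varepsilon^{-2}\rceil$. Draw independent copies $h_1,\dots,h_Q$ of $h_\omega$, and put $D_Q(\nu)=Q^{-1}\sum_v|\mathbf E_\nu h_v|$. Let $\rho_1,\dots,\rho_Q$ be independent uniform signs.

Symmetrisation costs a factor 2, and the contraction inequality for the map $a\mapsto|a|$ costs another factor 2 [18, Lemma 6.3 and Theorem 4.12]. The resulting supremum over $\nu$ is attained at a point mass. Hence

$$\mathbf E\sup_\nu|D_Q(\nu)-D(\nu)|\le4\,\mathbf E\max_x\Big|\frac1Q\sum_v\rho_vh_v(x)\Big|\le8\sqrt{\frac{2(n+1)}Q}\le\varepsilon.$$

The second inequality is the usual bound $\sqrt{2a\ln M}$ on the expected maximum of $M$ sub-Gaussian variables with variance proxy $a$. Here $M=2^{n+1}$ and $a=4/Q$.

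Fix $h_1,\dots,h_Q$ such that $|D_Q-D|\le\varepsilon$ for all $\nu$. Since $n+1\le43S$, we have $n+Q\le\varepsilon^{-4}\le N$.

*Defining the game.* Monitor $v$ chooses $z_v\in\{\pm1\}$. Put $\Phi_z(x)=Q^{-1}\sum_vz_vh_v(x)$. By Lemma 2, for every $z$ and $\nu$,

$$\mathbf E_\nu\Phi_z\le D_Q(\nu)\le\varepsilon+\max_{|f_1|,\dots,|f_n|\le1}\mathbf E_\nu\Big[\frac1n\sum_ix_if_i(x_{-i})\Big].$$

For each $z$, apply the minimax theorem to $\nu$ and $(f_1,\dots,f_n)$. It gives functions $f_i(x_{-i},z)\in[-1,1]$ such that

$$\Phi_z(x)\le\varepsilon+\frac1n\sum_ix_if_i(x_{-i},z)\quad\text{for all }x.\tag{10}$$

Core player $i$ and monitor $v$ receive

$$U_i=\tfrac12-\tfrac12x_if_i(x_{-i},z),\qquad U_v=\tfrac12+\tfrac14z_vh_v(x).$$

The remaining players have constant payoffs and affect nobody.

*Completing the proof.* Let $\psi$ be an $\varepsilon$-CE, with marginal $\mu$ on the core. A core player gains $x_if_i$ by reversing its action. Adding its two constraints (2) gives $\mathbf E_\psi[x_if_i]\le2\varepsilon$. By (10), $\mathbf E_\psi\Phi_z(x)\le3\varepsilon$.

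For monitor $v$ and $\rho=\pm1$, the constraint for replacing $-\rho$ by $\rho$ reads $\mathbf E_\psi[(\rho-z_v)h_v]\le4\varepsilon$. Thus

$$|\mathbf E_\mu h_v|\le\mathbf E_\psi[z_vh_v]+4\varepsilon.$$

Averaging over $v$ gives $D_Q(\mu)\le7\varepsilon$, and so $D(\mu)\le8\varepsilon$. If $\psi$ is the empirical distribution of a play, Lemma 3 shows that the core players switch more than $nS$ times in total. ∎

## Appendix C: Proof of Theorem 3

Assume $N\ge\varepsilon^{-4}\ge10^{12}$, and put

$$Q=\lfloor N/2\rfloor,\qquad a=\lfloor(50\varepsilon)^{-2}\rfloor,\qquad r=\lfloor(\ln N)/10\rfloor,\qquad k=ar.$$

Then

$$10^{-5}\varepsilon^{-2}\ln N\le k\le\frac{\sqrt N\ln N}{25000}\le\frac N8,\qquad Q\ge\frac{3N}8.\tag{11}$$

Choose $d$ with $2k^2\le2^d<4k^2$.

*Lemma 4:* There are nonzero vectors $b_1,\dots,b_Q\in\mathbb F_2^d$ and functions $h_v:\mathbb F_2^d\to\{\pm1\}$ with $h_v(y+b_v)=-h_v(y)$ that have the following property. Every distribution $\nu$ supported on at most $k$ points satisfies $\mathbf E_\nu h_v>20\varepsilon$ for some $v$.

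*Proof:* Round the weights of $\nu$ down to multiples of $\varepsilon/k$. The resulting vector $w$ has total mass at least $1-\varepsilon$. There are at most $(2^d(k/\varepsilon+1))^k\le N^{4k}$ such vectors.

Fix one of them. Choose $b\ne0$ uniformly, and then choose $h$ uniformly subject to $h(y+b)=-h(y)$. With probability at least $1/2$, the vector $b$ is not the difference of two points in the support of $w$. The values of $h$ on that support are then independent uniform signs.

Split the support into at most $r$ groups of size at most $a$. For a group $I$, the Paley–Zygmund inequality and symmetry show that, with probability at least $3/32>1/11$,

$$\sum_{y\in I}w_yh(y)\ge\frac12\Big(\sum_{y\in I}w_y^2\Big)^{1/2}\ge\frac1{2\sqrt a}\sum_{y\in I}w_y.$$

The groups are independent. So with probability at least $11^{-r}/2\ge N^{-1/4}/2$, we have $\sum_yw_yh(y)\ge25\varepsilon(1-\varepsilon)$. This implies $\mathbf E_\nu h\ge23\varepsilon$ for every $\nu$ that rounds to $w$.

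With $Q$ independent choices of $(b,h)$, the probability that some $w$ is missed is at most $\exp(4k\ln N-N^{3/4}/6)$. This is less than 1, by (11) and the inequality $N^{1/4}\ge(\ln N)^2/32$. ∎

Define a game $\mathcal G_N$ with actions $\{0,1\}$ as follows. For each $v$ there are two players, with data $(b_A,h_A)$ equal to $(b_v,h_v)$ and $(b_v,-h_v)$ respectively. Set

$$y(s)=\sum_As_Ab_A,\qquad U_A(s)=\frac{1+h_A(y(s))}4\in\{0,\tfrac12\}.$$

If $N$ is odd, add one player with payoff zero who affects nobody. Below, $A$ ranges over the $2Q$ other players, and $s^A$ denotes $s$ with the action of $A$ reversed.

For a set $V$ of profiles, let $\mathcal G_N^V$ be the game that agrees with $\mathcal G_N$ on $V$ and pays 1 to everyone outside $V$.

*Lemma 5:* Suppose that a play visits exactly the set $V$, and that its empirical distribution $\mu$ is an $\varepsilon$-CE of $\mathcal G_N^V$. Then the play has at least $10^{-6}N\varepsilon^{-2}\ln N$ switchings in total.

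*Proof:* At $s\in V$, player $A$ gains $-h_A(y(s))/2$ by reversing its action if $s^A\in V$. It gains at least $1/2$ more if $s^A\notin V$. Adding its two constraints gives

$$0\le\mu\{s:s^A\notin V\}\le4\varepsilon+\mathbf E_\mu h_A.\tag{12}$$

The functions $h_A$ come in opposite pairs. Hence $|\mathbf E_\mu h_A|\le4\varepsilon$ for every $A$, and the middle term of (12) is at most $4\varepsilon$ on average over $A$.

Call $s\in V$ *checked* if at least $Q$ of its $2Q$ neighbours $s^A$ lie in $V$. By Markov's inequality, the checked profiles have mass at least $1-8\varepsilon$. Conditioning on them changes each $\mathbf E_\mu h_A$ by at most $16\varepsilon$, so all the conditional means are at most $20\varepsilon$. By Lemma 4, there are more than $k$ checked profiles.

Take $k$ of them. Two distinct profiles have at most two common neighbours, so $|V|\ge kQ-k(k-1)$. Every newly visited profile requires a switching. The total number of switchings is therefore at least $|V|-1\ge k(Q-k)\ge kN/4$, and (11) completes the proof. ∎

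*Part (a).* Consider a finite terminal history that has positive probability in $\mathcal G_N$, and let $V$ be its visited set. The procedure sees only payoffs on $V$, so this history has the same probability in $\mathcal G_N^V$. Since the procedure is certified, its empirical distribution is an $\varepsilon$-CE of $\mathcal G_N^V$, and Lemma 5 applies. There are countably many finite plays, so the bound holds almost surely.

*Part (b).* Fix $n\ge\varepsilon^{-4}$ and put $w_n=10^{-6}\varepsilon^{-2}\ln n$. Form a random game from $J=\lfloor N/n\rfloor$ non-interacting copies of $\mathcal G_n$, padded with players who affect nobody. In each copy, independently for each of its profiles, raise all payoffs to 1 with probability $\theta=2^{-n}/10$.

A copy is unaltered with probability at least $0.9$. So with probability $1-o(1)$ as $N\to\infty$, at least $3J/4$ copies are unaltered.

When the procedure stops, call a copy *cheap* if no raised profile of it has been visited and its players have switched fewer than $nw_n$ times. Given the history, the unvisited profiles are still raised independently with probability $\theta$. If all unvisited profiles of a cheap copy are raised, the procedure has failed, by Lemma 5. Hence the probability that it succeeds with at least $J/4$ cheap copies is at most $(1-\theta^{2^n})^{J/4}=o(1)$.

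With probability at least $1/2-o(1)$, therefore, at least $J/2$ copies are unaltered and not cheap. The expected number of switchings per player is then at least $(1/4-o(1))w_n$, uniformly over procedures. Some game in the support of the random game attains this bound. Since $n$ is arbitrary, (b) follows. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* The CE form a nonempty polytope [16], cut from the simplex by at most $Nm(m-1)$ inequalities. As in [11], a vertex has at most $Nm(m-1)+1$ nonzero entries. These entries are rational. Play the corresponding profiles one after another, for proportional numbers of slots.

*Lower bound.* Let $n\ge2$ be the largest power of two with $2n\le N$, so that $n>N/4$. Let $c_1,\dots,c_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. Any two of them differ in $n/2$ coordinates.

The function $h_v(x)=2^{-n}-\mathbb 1_{\{x=c_v\}}$ has mean zero on $\{\pm1\}^n$. Grouping its Fourier terms by their largest index gives

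$$h_v(x)=\sum_{i=1}^nx_if_{v,i}(x_1,\dots,x_{i-1})$$

with rational-valued functions $f_{v,i}$. Take $n$ core players with actions $x_i\in\{\pm1\}$ and $n$ monitors with actions $z_v\in\{0,1\}$. Their payoffs are

$$U_i=-\tfrac12x_i\sum_vz_vf_{v,i},\qquad U_v=z_v\big(h_v(x)-2^{-n-1}\big).$$

Rescale the payoffs affinely into $[0,1]$, which does not change the exact CE, and pad the game with players who affect nobody.

In a CE, no core player gains by reversing its action. Summing over the core gives $\sum_v\mathbf E[z_vh_v]\le0$. No monitor gains by replacing 1 with 0, so $\mathbf E[z_vh_v]\ge2^{-n-1}\Pr[z_v=1]$. Together these inequalities force $z=0$ almost surely.

The constraint for replacing 0 with 1 now reads $\mathbf E\,h_v\le2^{-n-1}$, that is, $\Pr[x=c_v]\ge2^{-n-1}$. So the play visits all of $c_1,\dots,c_n$. It therefore contains at least $(n-1)n/2\ge n^2/4\ge N^2/64$ switchings. ∎
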